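# On the least number of pseudolinear summands of a sum of linear fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many pseudolinear functions are needed to write exactly a sum of $k$ linear ratios in $n\ge 2$ variables. Locally, the answer is the least degree of a real algebraic curve which has $k$ prescribed points and tangent vectors and a suitable totally real hyperplane section. For generic data, more than $k^{1-1/n}/(2n)$ summands are needed on every open set, while $O(k^{1-1/n})$ suffice near each point of an open dense subset of the domain. For $n=2$ this generic local number is determined up to one. If the denominators are $1-p_i^Tx$, with the $p_i$ independent and uniform in $[-1,1]^n$, then $O(k^{1-1/n})$ summands suffice on average, each pseudolinear on the whole domain, whatever the numerators. The implied constants depend only on $n$.

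**KeyWords** fractional programming, pseudolinearity, Charnes-Cooper transformation, Abel's theorem.

**Mathematics Subject Classification** 26B25, 90C32, 14H50.

## 1 Introduction

Sums of linear ratios serve as objective functions in transportation, portfolio and clustering models (see the survey [9]). A single ratio is pseudolinear, that is, both pseudoconvex and pseudoconcave, so that bounds on its value are linear constraints. Methods working in the image space [7] exploit this property of the individual terms. The property is usually lost under addition. For two ratios, Cambini and Martein [2], continuing [3], found the maximal domains of pseudoconvexity and of pseudolinearity. Their Theorem 4.3 tells exactly when the two terms can be replaced by one pseudolinear function.

Read in this way, their theorem suggests a question: *how many pseudolinear functions does it take to write a sum of $k$ linear ratios?* Ratios with non-proportional denominators cannot be replaced by fewer ratios, because of their poles, and in [2] a saving occurs only for degenerate data. One would therefore expect the generic answer to be $k$.

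We shall prove that, in a fixed number $n\geq2$ of variables, the generic local answer has order $k^{1-1/n}$. In the plane, for instance, near each point of an open dense subset of the domain, five generic ratios need exactly four summands, and 105 generic ratios need exactly 20. For denominators drawn uniformly from a cube, the order $k^{1-1/n}$ is attained on average by summands which are pseudolinear on the entire domain. There are also special sums for which all $k$ terms are needed.

The link with algebraic curves is classical. Relations among functions with hyperplane level sets are studied in web geometry [1, 15], by means of Abel's theorem and its converse. Converse theorems, including versions for rational sums, are due to Griffiths [10], Henkin and Passare [11] and Weimann [16] in the holomorphic setting, and to Kisunko [13] in the real smooth one. Our Section 3 adapts the residue and moment arguments of this theory. We give full proofs, because pseudolinear functions need not be $C^1$ and because we need the exact degree and tangency conditions. The resulting criterion is analogous to the apolarity lemma for sums of powers [12]. To our knowledge, the minimization of the number of summands and the results of Sections 4 and 5 are new.

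The plan is as follows. We first translate decompositions into curves, and then find the order of the least degree for generic data. Finally, we construct curves with real hyperplane sections on a set of fixed size, and use the Charnes-Cooper transformation to reach the whole domain.

## 2 Statement of the problem

Let $n\ge2$ and consider

$$h(x)=h_0+\sum_{i=1}^k r_i(x),\qquad r_i(x)=\frac{v_i^Tx}{1-p_i^Tx}, \tag{2.1}$$

on $H=\{x\in\mathbb R^n: p_i^Tx<1,\ i=1,\dots,k\}$, where the $p_i$ are distinct and the $v_i$ are nonzero. Every nonconstant sum of linear ratios whose denominators are positive at some point takes this form, after moving that point to the origin and collecting terms with proportional denominators. We denote by $L_i$ the line through $p_i$ with direction $v_i$.

**Definition 2.1** For a nonempty open convex set $S\subseteq H$, let $\rho(h,S)$ be the least number of functions, pseudolinear on $S$, whose sum is $h$.

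Clearly $\rho(h,S)\le k$, and $\rho$ does not increase when $S$ shrinks. The summands are only required to be differentiable.

We recall [5] that a differentiable function $f$ is pseudolinear on an open convex set $S$ if and only if

$$f(x')=f(x)\iff \nabla f(x)^T(x'-x)=0\qquad (x,x'\in S). \tag{2.2}$$

Hence a nonconstant pseudolinear function has no critical points, its level sets are hyperplane sections of $S$, and it is monotone on every segment. If $\varphi'$ never vanishes, $\varphi\circ f$ is pseudolinear too.

Pseudolinearity is preserved by the Charnes-Cooper transformation [4]. If $A$ is invertible, $c^Tx<1$, $p=c+Ap'$ and $v=Av'$, then

$$y=\frac{A^Tx}{1-c^Tx}\qquad\text{gives}\qquad \frac{v^Tx}{1-p^Tx}=\frac{v'^Ty}{1-p'^Ty}. \tag{2.3}$$

Thus affine changes of the points $p_i$ are at our disposal.

We regard $p_i$ as the point $[1:p_i]$ of the complex projective space $\mathbb P^n$, with coordinates $[z_0:z]$. To $x\in\mathbb R^n$ we attach the hyperplane

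$$\Pi_x=\{[z_0:z]: z_0=x^Tz\}.$$

A *curve* is a reduced algebraic subset of $\mathbb P^n$ of pure dimension one, possibly singular or reducible. It is *real* if it is invariant under conjugation.

**Definition 2.2** A curve $C$ *carries* $h$ if, for every $i$, $p_i\in C$ and $v_i$ belongs to the Zariski tangent space of $C$ at $p_i$. Equivalently,

$$P(p_i)=0,\qquad v_i^T\nabla P(p_i)=0\qquad (i=1,\dots,k) \tag{2.4}$$

for every polynomial $P$ vanishing on the affine part of $C$. A point $x$ *splits* $C$ if $\Pi_x\cap C$ consists of exactly $\deg C$ distinct points, all real.

If $x$ splits $C$, then by Bézout's theorem the intersection points are smooth and the intersection is transversal. So the points which split a real curve form an open set. Both notions are compatible with (2.3).

The letter $K$ denotes positive constants depending only on $n$, which may change from one occurrence to the next.

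## 3 Sums of pseudolinear functions and algebraic curves

The first theorem produces a decomposition from a curve.

**Theorem 3.1** *Let $C$ be a real curve of degree $d$ which carries $h$. Suppose that every point of the nonempty open convex set $S\subseteq H$ splits $C$. Then:*

*i) $h$ is a sum of at most $2d$ analytic functions pseudolinear on $S$;*

*ii) every point of an open dense subset of $S$ is the centre of a ball $S'$ with $\rho(h,S')\le d$.*

*Proof* Let $\nu:X\to C$ be the normalization, a finite union of compact Riemann surfaces. We first construct a meromorphic differential $\omega$ on $X$, with poles only above the $p_i$, such that

$$\sum_{q\in\nu^{-1}(p_i)}\operatorname{Res}_q(G\omega)=v_i^T\nabla G(p_i) \tag{3.5}$$

for every rational function $G$ regular at $p_i$.

Let $\mathcal O$ be the local ring of $C$ at $p_i$ and $\mathfrak m$ its maximal ideal. Since $C$ carries $h$, the right side of (3.5) defines a functional on $\mathcal O$. It vanishes on constants and on $\mathfrak m^2$. In the integral closure of $\mathcal O$, let $J$ be the ideal of the functions vanishing on $\nu^{-1}(p_i)$. The conductor of a reduced curve contains a power $J^e$, $e\geq1$. Therefore $J^e\subseteq\mathfrak m$ and $J^{2e}\subseteq\mathfrak m^2$.

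Extend the functional from $\mathfrak m/J^{2e}$ to

$$J/J^{2e}=\bigoplus_{q\in\nu^{-1}(p_i)}\tau_q\mathbb C[\tau_q]/(\tau_q^{2e}),$$

where $\tau_q$ is a local coordinate at $q$. The extension is the residue pairing with certain principal parts $\sum_{l=2}^{2e}c_{q,l}\tau_q^{-l}d\tau_q$. On a compact Riemann surface, principal parts whose residues add up to zero are those of a meromorphic differential [8, §18]. Here all residues vanish, so $\omega$ exists. Equation (3.5) holds on $\mathfrak m$ by construction, and on constants because both sides are zero.

Since $S$ is simply connected, the points of $\Pi_x\cap C$ are analytic functions $q_1(x),\dots,q_d(x)$ on $S$. They differ from the $p_i$, because $S\subseteq H$. Near $q_j(x)$ take a regular real parametrization $[z_0(t):z(t)]$ of $C$. Differentiating $z_0(t)=x^Tz(t)$ gives

$$\nabla_x t=\frac{z}{z_0'-x^Tz'}\neq0. \tag{3.6}$$

For $\xi\in\mathbb R^n$ put $G=\xi^Tz/(z_0-x^Tz)$. By (3.6), the residue of $G\omega$ at $q_j(x)$ is $(q_j^*\omega)(\xi)$. By (3.5), the residues above $p_i$ add up to

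$$\frac{\xi^Tv_i}{1-p_i^Tx}+\frac{(\xi^Tp_i)(v_i^Tx)}{(1-p_i^Tx)^2}=\xi^T\nabla r_i(x).$$

There are no other poles, and the residue theorem yields

$$dh=-\sum_{j=1}^d q_j^*\omega. \tag{3.7}$$

The set $q_j(S)$ is an analytic arc or circle. Parametrizing it by arc length in $\mathbb P^n(\mathbb R)$, write $q_j=\gamma_j\circ t_j$ with $t_j:S\to\mathbb R$ analytic and without critical points. A nonempty level set $\{t_j=c\}$ is a closed subset of the convex set $\{x\in S:\gamma_j(c)\in\Pi_x\}$. It is also open in that set, by uniqueness in the implicit function theorem. So the two sets coincide, and $t_j$ satisfies (2.2).

Integrating the real part of (3.7), we obtain

$$h=\text{const}+\sum_{j=1}^d\varphi_j\circ t_j,$$

with $\varphi_j$ analytic on the interval $t_j(S)$. Either $\varphi_j$ is constant or $\varphi_j'$ has isolated zeros, and this gives ii). For i), choose $\chi_j$ with $\chi_j'=1+\varphi_j'^2$ and write $\varphi_j=(\varphi_j+\chi_j)-\chi_j$. Both terms have nowhere vanishing derivative. □

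Conversely, every decomposition produces a curve.

**Theorem 3.2** *If $\rho(h,S)\le m$, then some real curve of degree at most $m$ carries $h$ and is split by a point of $S$.*

*Proof* We may shrink $S$ freely. By (2.3), with $A=I$ and $c$ small, we may assume that all the $p_i$ are nonzero. Since $h$ has poles, it is not constant on any ball, and we may take all the summands nonconstant.

*Step 1: normalization.* For a nonconstant pseudolinear function $f$ set

$$\gamma_f(x)=[x^T\nabla f(x):\nabla f(x)]\in\Pi_x.$$

This point represents the level hyperplane through $x$, so $\gamma_f$ is constant on level sets. It is also continuous. Otherwise there would be points tending to $x$ whose unit normals converge to a direction not parallel to $\nabla f(x)$. Their level hyperplanes would eventually cross that of $x$ inside $S$, which is impossible.

After shrinking $S$, the maps $\gamma_f$ of any two summands are either identical or different at every point. Add together the summands having the same map. If one of the resulting functions is constant on a ball, pass to that ball and discard the function. We arrive at

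$$h=\text{const}+g_1+\dots+g_d,\qquad 1\le d\le m,$$

where no $g_j$ is constant on a ball and the corresponding points $\gamma_1(x),\dots,\gamma_d(x)$ are always distinct.

Choose linear coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and an open box $I\times Y\subseteq S$ with the following properties. The first coordinate $p_{i1}$ of every $p_i$ is nonzero, and $\partial_sf\ne0$ on the box whenever $f$ is one of the original summands or one of the $r_i$. This is possible by the continuity of $\gamma_f$.

In the chart $z_1=1$ use the coordinates $u=z_0$ and $w=(z_2,\dots,z_n)$. Then $\Pi_x$ has equation $u=s+y^Tw$, and the $w$-component of $\gamma_f$ is $w_f=\nabla_yf/\partial_sf$. The $w$-components $w_1(x),\dots,w_d(x)$ of the $\gamma_j(x)$ are distinct.

*Step 2: moments.* Each such $f$ is monotone and everywhere differentiable on segments. Hence it is absolutely continuous on segments, and its partial derivatives are locally integrable and agree with its distributional derivatives.

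If $P$ is a polynomial, $P(w_f)$ is a continuous function of the value of $f$. So $P(w_f)=\Phi'(f)$ for some $\Phi$ of class $C^1$, and

$$\partial_s\Phi(f)=P(w_f)\,\partial_sf,\qquad \nabla_y\Phi(f)=w_fP(w_f)\,\partial_sf.$$

Define

$$M_P=\sum_{j=1}^dP(w_j)\,\partial_sg_j-\sum_{i=1}^kP(w_{r_i})\,\partial_sr_i.$$

Equality of mixed distributional derivatives gives $\partial_{y_l}M_P=\partial_sM_{w^{(l)}P}$, where $w^{(l)}$ is the $l$-th coordinate of $w$. Since $M_1=0$, induction shows that $\partial_s^eM_P=0$ for each monomial $P$ of degree $e$. By Fubini's theorem, for almost every $y$ all the functions $M_P(\cdot,y)$ agree almost everywhere with polynomials. Call such a $y$ *good*.

*Step 3: algebraicity.* Fix a good $y$ and an open interval $I'\subseteq I$. Use $s=u-y^Tw$ and $w$ as coordinates in the chart, and put $\theta_j(s)=\partial_sg_j(s,y)$. The function $\theta_j$ does not vanish almost everywhere on any interval. If it did, $g_j$ would be constant on the open set swept by the corresponding level hyperplanes.

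By Step 2, for $P\in\mathbb C[s,w]$ we have almost everywhere

$$\mu(P):=\sum_{j=1}^d\theta_jP(s,w_j)=\sum_{i=1}^kP(s,w_{r_i})\,\partial_sr_i+\text{a polynomial in }s. \tag{3.8}$$

In particular $\mu(P)\in\mathbb C(s)$. Let $\mathfrak a$ be the ideal of the polynomials vanishing on the arcs $\gamma_j(I'\times\{y\})$, and let $V$ be its zero set.

Take any polynomials $P_0,\dots,P_d$. The matrix $(\mu(P_lQ))$, with columns indexed by the monomials $Q$ in $w$, has rank at most $d$ for almost every $s$. Hence it has rank at most $d$ over $\mathbb C(s)$. So there are $c_l\in\mathbb C[s]$, not all zero, such that $P=\sum c_lP_l$ satisfies $\mu(PQ)=0$ for all $Q$. As the $w_j$ are distinct, $\theta_jP(s,w_j)=0$ almost everywhere for each $j$. By continuity, $P\in\mathfrak a$.

Thus the $\mathbb C[s]$-module $\mathbb C[s,w]/\mathfrak a$ has rank at most $d$. It is torsion free, again by continuity. It follows that every component of $V$ is a curve on which $s$ is nonconstant, and that $s:V\to\mathbb C$ has degree at most $d$.

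*Step 4: the degree.* Apply Step 3 first to a good $y^0$ and the interval $I$. Let $C^0$ be the projective closure of the resulting curve. The set $E=C^0\cap\{z_1=0\}$ is finite.

Now take $I'$ relatively compact in $I$, and a good $y$ so close to $y^0$ that $\gamma_j(I'\times\{y\})\subseteq\gamma_j(I\times\{y^0\})$ for every $j$. By avoiding finitely many proper affine subspaces we can also arrange that:

a) $z_0\ne y^T(z_2,\dots,z_n)$ at every point of $E$;

b) the numbers $s_i$ defined by $p_i^T(s_i,y)=1$ are distinct.

Let $C\subseteq C^0$ be the projective closure of the curve obtained from $y$ and $I'$. It is real, being the Zariski closure of a set of real points. By a), it misses the base locus of the pencil of hyperplanes $\Pi_{(s,y)}$. Hence $\deg C$ equals the degree of the function $s$, which is at most $d$. For $s\in I'$, the hyperplane $\Pi_{(s,y)}$ contains no component of $C$ and contains $d$ distinct real points of $C$. Therefore $\deg C=d$ and $(s,y)$ splits $C$.

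*Step 5: tangency.* Put $N_i=v_i^Tx$ and $D_i=1-p_i^Tx$. A direct computation gives

$$\gamma_{r_i}=[N_i:N_ip_i+D_iv_i],\qquad \partial_sr_i=\frac{\kappa_i}{p_{i1}^2(s-s_i)^2},$$

where $\kappa_i=N_ip_{i1}+D_iv_{i1}$ is nonzero and independent of $s$. So, in our chart, $s\mapsto(s,w_{r_i})$ is an affine parametrization of $L_i$, which passes through $p_i$ at $s=s_i$.

If $P\in\mathfrak a$, the left side of (3.8) is zero. By b), the polynomial $P(s,w_{r_i})$ must then be divisible by $(s-s_i)^2$. This says that $p_i\in C$ and that $L_i$ lies in the tangent space at $p_i$. Thus $C$ carries $h$. □

Together, the two theorems give the local characterization.

**Corollary 3.1** *Let $U\subseteq H$ be open and nonempty. The minimum of $\rho(h,S)$ over the nonempty open convex sets $S\subseteq U$ is the least degree of a real curve which carries $h$ and is split by a point of $U$.*

**Remark 3.1** In particular, $h$ is pseudolinear on some open set if and only if $L_1=\dots=L_k$. For $k=2$ this is the proportionality condition in cases iii) and iv) of [2, Theorem 4.3].

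## 4 Sum of $k$ generic linear fractional functions

We begin with a lower bound which involves only the denominators. Let $t$ be the largest integer with $\binom{t+n}{n}\le k$. We say that the $p_i$ are in *general position* if no nonzero polynomial of degree at most $t$ vanishes at all of them. This fails only on a proper algebraic subset of $(\mathbb R^n)^k$.

**Theorem 4.1** *If the $p_i$ are in general position, then for all nonzero $v_i$ and every nonempty open convex $S\subseteq H$,*

$$\rho(h,S)>\frac{k^{1-1/n}}{2n}.$$

*Proof* By Theorem 3.2, the $p_i$ lie on a curve $C$ of degree $d\le\rho(h,S)$. Choose $et+1$ points on each component of degree $e$, so at most $d(t+1)$ points in all. A form of degree $t$ vanishing at these points vanishes on $C$ by Bézout's theorem, and is therefore zero. Hence

$$d\ge\frac1{t+1}\binom{t+n}{n}=\frac1{t+1+n}\binom{t+1+n}{n}>\frac{k}{t+1+n}.$$

Finally, $(t+1)^n\le n!\,k$ gives $t+1+n\le2nk^{1/n}$. □

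For the upper bounds we use complete intersections. Let $A_1,\dots,A_{n-1}$ be real forms of degree $a$ in $z$ which have exactly $a^{n-1}$ common zeros in $\mathbb P^{n-1}$, all real. With $T_a$ the Chebyshev polynomial, one such choice is

$$A_j(z)=z_n^aT_a(z_j/z_n),\qquad j=1,\dots,n-1. \tag{4.9}$$

**Lemma 4.1** *Let $x\in\mathbb R^n$, and let the $G_j$ be real polynomials of degree less than $a$. Then the polynomials $F_j=A_j-(1-x^Tz)G_j$, homogenized to degree $a$, define a real curve of degree $a^{n-1}$ which is split by $x$. This curve carries $h$ if every $F_j$ satisfies (2.4).*

*Proof* On $\Pi_x$ the equations reduce to $A_j=0$. So the scheme they define meets $\Pi_x$ in exactly $a^{n-1}$ points, and it is a one-dimensional complete intersection. By Bézout's theorem it is smooth at these points. Every component contains one of them, and a complete intersection has no embedded components. Hence the scheme is reduced, and the $F_j$ generate the ideal of its affine part. The last assertion follows. □

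Call $h$ *generic* if, for every $a$, the map

$$E_a:P\mapsto\big(P(p_i),\,v_i^T\nabla P(p_i)\big)_{i=1}^k\in\mathbb R^{2k},$$

defined on the real polynomials of degree less than $a$, is injective or surjective.

This holds outside a proper algebraic subset of the data, a known fact (see [6]) which is quickly verified. Choose the pairs $(p_i,v_i)$ one at a time. If the current kernel contains independent polynomials $P$ and $Q$, a pair with $Q(p)\ne0$ and $v^T\nabla(P/Q)(p)\ne0$ lowers its dimension by two. A kernel of dimension one is removed by a suitable $p$. So maximal rank is attained for each $a$. Only finitely many $a$ matter, since surjectivity persists as $a$ grows.

We say that *$m$ summands suffice locally* if every point of an open dense subset of $H$ is the centre of a ball $S$ with $\rho(h,S)\le m$.

**Theorem 4.2** *Let $h$ be generic.*

*i) If $\binom{a+n-1}{n}\ge2k$, then $a^{n-1}$ summands suffice locally. In particular, $\lceil(2\,n!\,k)^{1/n}\rceil^{n-1}$ summands suffice locally.*

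*ii) Let $n=2$, and let $m=\lfloor(\sqrt{16k+1}-1)/2\rfloor$ be the largest integer with $m(m+1)/2\le2k$. Then $\rho(h,S)\ge m$ for every $S$, and $m+1$ summands suffice locally.*

*iii) If, in ii), $2k-m(m+1)/2\le1$, then $m$ summands suffice locally.*

*Proof* i) The map $E_a$ is surjective. Given $x\in H$, choose $G_j$ having the same values at the $p_i$, and the same derivatives along the $v_i$, as $A_j/(1-x^Tz)$. By Lemma 4.1, a real curve of degree $a^{n-1}$ carries $h$ and is split by $x$, hence by all nearby points. Since $x$ is arbitrary, Theorem 3.1 ii) gives the claim.

ii) The map $E_m$ is injective, so no plane curve of degree less than $m$ carries $h$. Theorem 3.2 gives the lower bound. The upper bound is i) with $a=m+1$.

iii) The image of $E_m$ has codimension at most one. Consider the two-dimensional real space spanned by the real and imaginary parts of $(z_1+\mathrm i z_2)^m$. Given $x\in H$, it contains a nonzero form $A_1$ such that the values and derivatives of $A_1/(1-x^Tz)$ belong to that image. Every nonzero form in this space has $m$ distinct real zeros in $\mathbb P^1$. We conclude as in i). □

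The values quoted in the Introduction are case iii) with $k=5$ and $k=105$.

## 5 Decompositions on the whole domain

Theorem 4.2 gives no control on the size of the balls. We now construct curves which are split by all points of a set independent of $k$. Distances are taken in the maximum norm, and points are *$\delta$-separated* if their mutual distances are at least $\delta$.

**Lemma 5.1** *Let $0<\delta\le1$ and let $p_1,\dots,p_k\in[-1,1]^n$ be $\delta$-separated. There are real polynomials $\ell_i$ of degree at most $K/\delta$ such that $\ell_i(p_i)=1$, $\ell_i(p_j)=0$ for $j\ne i$, and $|\ell_i|\le2$ on $[-1,1]^n$.*

*Proof* For an odd integer $\sigma$, the function

$$\kappa(t)=\frac{\sin(\sigma\arcsin(t/2))}{\sigma t/2}$$

is an even polynomial of degree $\sigma-1$. It satisfies $\kappa(0)=1$ and $|\kappa(t)|\le\min\{1,2/(\sigma|t|)\}$ on $[-2,2]$. Put $R(z)=\prod_l\kappa(z_l)^{n+1}$.

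At most $K2^{ne}$ of the points lie within distance $2^e\delta$ of $p_i$. Summing over dyadic shells,

$$\sum_{j\ne i}|R(p_i-p_j)|\le\sum_{j\ne i}\left(\frac{2}{\sigma\|p_i-p_j\|_\infty}\right)^{n+1}\le \frac K{(\sigma\delta)^{n+1}}.$$

This is at most $1/2$ for a suitable $\sigma\le K/\delta$. The symmetric matrix $W=(R(p_i-p_j))$ then has an inverse whose absolute row sums are at most 2. Take $\ell_i(z)=\sum_j(W^{-1})_{ij}R(z-p_j)$. □

For a box $B=c+A[-1,1]^n$, with $A$ invertible, write $\lambda B=c+\lambda A[-1,1]^n$. Points of $B$ are *$\delta$-separated relative to $B$* if their preimages in $[-1,1]^n$ are $\delta$-separated.

**Theorem 5.1** *There is $\lambda\ge2$, depending only on $n$, with the following property. Let $0<\delta\le1$, and let the $p_i$ lie in $B$ and be $\delta$-separated relative to $B$. Then, for all $v_i$, the function $h$ is a sum of at most $K\delta^{1-n}$ analytic functions pseudolinear on*

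$$S_B=\{x:x^Tz<1\text{ for all }z\in\lambda B\}.$$

*Proof* By (2.3) we may take $B=[-1,1]^n$, so that $S_B=\{x:\|x\|_1<1/\lambda\}$. Choose an integer $b\le K/\delta$ with $b\ge2/\delta$ and $b\ge1+3\max_i\deg\ell_i$. Then $b\ge2$ and $k\le(b+1)^n$. Set $a=2b$, take $A_j$ as in (4.9), and define

$$G_j(z)=\sum_{i=1}^k\big(3\ell_i(z)^2-2\ell_i(z)^3\big)\big(A_j(p_i)+\nabla A_j(p_i)^T(z-p_i)\big).$$

Then $\deg G_j\le b$, and $A_j-G_j$ vanishes together with its gradient at every $p_i$. By Lemma 4.1 with $x=0$, the equations $A_j=G_j$ define a real curve $C$ of degree $a^{n-1}$ which carries $h$. We show that every point of $S_B$ splits $C$.

Let $\|P\|$ denote the sum of the absolute values of the coefficients of $P$. The Chebyshev recurrence gives $\|T_e\|\le3^e$, so that $|G_j|\le28k(1+2a)3^a$ on $B$. Expand $G_j$ in products of Chebyshev polynomials. There are at most $(b+1)^n$ terms, each of total degree at most $b$ and with coefficient at most $2^n\max_B|G_j|$ in absolute value. Consequently

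$$\|G_j\|\le K_0^{\,b} \tag{5.10}$$

with $K_0\ge1$ depending only on $n$. Put $\lambda=(6K_0)^2$.

In the chart $z_n=1$, with $t=z_0$ and $w=(z_1,\dots,z_{n-1})$, the curve has equations

$$T_a(w_j)=g_j(w,t),\qquad g_j(w,t)=t^aG_j(w/t,1/t).$$

The polynomial $g_j$ has degree at most $a$, is divisible by $t^b$, and obeys the bound (5.10). On $\Omega=[-1,1]^{n-1}\times[-1/\lambda,1/\lambda]$ we therefore have

$$|g_j|+\|\nabla g_j\|_1\le(1+2b)K_0^b\lambda^{1-b}\le\big(3K_0\lambda^{-1/2}\big)^b\le\tfrac12. \tag{5.11}$$

Over $[-1/2,1/2]$ the polynomial $T_a$ has $a$ analytic inverse branches $\psi_1,\dots,\psi_a$, with disjoint images in $(-1,1)$. From $T_a'(\cos\theta)=a\sin a\theta/\sin\theta$ we get $|\psi_e'|\le1$.

Fix $x\in S_B$ and $(e_1,\dots,e_{n-1})\in\{1,\dots,a\}^{n-1}$, and consider

$$\Psi(w,t)=\Big(\psi_{e_1}(g_1(w,t)),\dots,\psi_{e_{n-1}}(g_{n-1}(w,t)),\ x_n+\sum_{j<n}x_jw_j\Big).$$

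By (5.11), $\Psi$ maps $\Omega$ into itself and its derivative has norm at most $1/2$. Its fixed point is a real point of $C\cap\Pi_x$. This point is isolated in the complex intersection, because $I-D\Psi$ is invertible.

Different choices of the $e_j$ give different points. So $C\cap\Pi_x$ has $a^{n-1}=\deg C$ isolated real points. By Bézout's theorem, no component of $C$ lies in $\Pi_x$ and there are no further intersection points. Thus $x$ splits $C$, and Theorem 3.1 i) gives at most $2a^{n-1}\le K\delta^{1-n}$ summands. □

Let $Q$ be the convex hull of the $p_i$. If $\lambda B\subseteq Q$, then $H\subseteq S_B$. So we can reach all of $H$ by applying Theorem 5.1 to groups of ratios.

**Corollary 5.1** *If $0<\delta\le1$ and the $p_i\in[-1,1]^n$ are $\delta$-separated, then $\rho(h,H)\le K\delta^{1-n}\log(2/\delta)$.*

*Proof* Since $Q$ is a convex subset of the cube, for $\sigma\le1$ the points within distance $(4\lambda+2)\sigma$ of $\partial Q$ fill a volume of at most $K\sigma$. In particular, at most $K\delta^{1-n}$ of the $p_i$ lie within $2\lambda\delta$ of $\partial Q$. We keep their ratios as summands.

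For $\sigma=2^j\delta\le1$, $j\ge0$, take the $p_i$ whose distance from $\partial Q$ lies in $(2\lambda\sigma,4\lambda\sigma]$. They occupy at most $K\sigma^{1-n}$ cubes $B$ of a grid of side $2\sigma$, and each of these satisfies $\lambda B\subseteq Q$. By Theorem 5.1, each cube costs at most $K(\sigma/\delta)^{n-1}$ summands. Adding over the cubes and over $j$ gives the bound. □

For random denominators neither the separation hypothesis nor the logarithm is needed. The next lemma uses a parking procedure on a tree, of the kind studied in [14].

**Lemma 5.2** *A sample of $N\ge1$ independent uniform points of a box $B$ can be partitioned measurably into classes, the $l$-th being $\delta_l$-separated relative to $B$ with $\delta_l\le1$, in such a way that*

$$\mathbb E\sum_l\delta_l^{1-n}\le KN^{1-1/n}.$$

*Proof* Take $B=[-1,1]^n$ and let $L\geq0$ be the least integer with $2^{nL}\ge N$. The dyadic subcubes of levels $0,\dots,L$ form a tree. Place each point in its cube of level $L$. Proceeding towards the root, let each cube keep as many as it can of the points it receives, up to $c=2^n+3$ and smallest indices first, and pass on the others.

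Colour the cubes of level $j$ by the parities of their $n$ position indices. The points kept at that level then fall into at most $2^nc$ classes, each $2^{-j}$-separated. All levels together contribute at most

$$2^nc\sum_{j=0}^L2^{j(n-1)}\le KN^{1-1/n}.$$

The $Z$ points passed on by the root become singleton classes with $\delta_l=1$. It remains to bound $\mathbb EZ$.

Suppose $Z>0$. Let $\mathcal T$ be the set of the cubes which pass on a point and all of whose ancestors do so. This is a subtree containing the root, and $Z=N_{\mathcal T}-c|\mathcal T|$, where $N_{\mathcal T}$ counts the points in the level $L$ cubes of $\mathcal T$.

For a fixed subtree with $t$ vertices, $N_{\mathcal T}$ is binomial with mean at most $t$, so $\mathbb E\exp(N_{\mathcal T})\le\exp(2t)$. There are at most $2^{2^nt}$ such subtrees, since each is determined by listing the children of its vertices in breadth-first order. Hence

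$$\mathbb EZ\le\sum_{\mathcal T}\mathbb E\exp(N_{\mathcal T}-c|\mathcal T|)\le\sum_{t\ge1}\big(2^{2^n}\exp(2-c)\big)^t\le1.\qquad\square$$

We can now prove the main global result.

**Theorem 5.2** *Let $p_1,\dots,p_k$ be independent and uniformly distributed in $[-1,1]^n$. There is a random variable $M=M(p_1,\dots,p_k)$ with*

$$\mathbb EM\le Kk^{1-1/n}$$

*such that, almost surely, for all nonzero $v_1,\dots,v_k$ and every nonempty open convex $S\subseteq H$,*

$$\frac{k^{1-1/n}}{2n}<\rho(h,S)\le\rho(h,H)\le M.$$

*The upper bound is achieved with analytic summands.*

*Proof* The lower bound is Theorem 4.1.

Divide each interval $\pm[1-2^{-j},1-2^{-j-1}]$, $j\ge0$, into $\lceil\lambda\rceil+2$ equal parts. The products of $n$ such parts are boxes $B$ which tile the open cube and satisfy $(\lambda+2)B\subseteq[-1,1]^n$. Let $\pi_B$ be the probability of $B$. The lengths of the parts decrease geometrically, so

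$$\sum_B\pi_B^{1-1/n}\le K. \tag{5.12}$$

Consider the $2^n$ translates of $B$ which occupy the corners of $(\lambda+2)B$. They are disjoint from $B$, and each has probability $\pi_B$. Call $B$ *surrounded* if each of them contains one of the $p_i$. In that case every linear functional is at least as large at one of these points as its maximum on $\lambda B$. Therefore $\lambda B\subseteq Q$ and $H\subseteq S_B$.

Let $N_B$ be the number of the $p_i$ in $B$. If $B$ is surrounded, partition these points by Lemma 5.2 and apply Theorem 5.1 to each class. The corresponding ratios are replaced by at most $M_B=K\sum_l\delta_l^{1-n}$ analytic functions pseudolinear on $H$. If $B$ is not surrounded, keep its ratios and put $M_B=N_B$. Then $\rho(h,H)\le M:=\sum_BM_B$, and $M$ does not depend on the $v_i$.

Given which indices fall in $B$, the corresponding points are independent and uniform in $B$. Moreover, the probability that a given $p_i$ lies in $B$ while a given corner is empty is $\pi_B(1-\pi_B)^{k-1}$. Consequently

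$$\mathbb EM_B\le K\,\mathbb E\big(N_B^{1-1/n}\big)+2^nk\pi_B(1-\pi_B)^{k-1}.$$

The first term is at most $K(k\pi_B)^{1-1/n}$ by Jensen's inequality. For the second, note that

$$k\pi_B(1-\pi_B)^{k-1}\le\min\{1,k\pi_B\}\le(k\pi_B)^{1-1/n}.$$

Summing over $B$ and using (5.12) completes the proof. □

**Remark 5.1** The summands are built from abelian integrals and are in general not rational. We make no claim about the cost of computing them. For $n\ge3$ the results determine the exponent of $k$, but not the best constant.

## 6 Examples

The first two examples show decompositions in closed form. The third shows that some hypothesis on the data is necessary for any saving.

**Example 6.1** Let $n=2$ and $k=e^2$, and let the denominators form a grid:

$$h(x)=\sum_{i,j=1}^e\frac{\alpha_{ij}x_1+\beta_{ij}x_2}{1-a_ix_1-b_jx_2},\qquad\alpha_{ij},\beta_{ij}>0.$$

The union of the $2e$ lines $z_1=a_i$ and $z_2=b_j$ carries $h$, since its tangent space at a node is the whole plane. Accordingly,

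$$h(x)=\sum_{j=1}^e\varphi_j\Big(\frac{x_1}{1-b_jx_2}\Big)+\sum_{i=1}^e\chi_i\Big(\frac{x_2}{1-a_ix_1}\Big),$$

where $\varphi_j(t)=\sum_i\alpha_{ij}t/(1-a_it)$ and $\chi_i(t)=\sum_j\beta_{ij}t/(1-b_jt)$. These $2\sqrt k$ summands are pseudolinear near the origin. Theorem 4.2 shows that generic sums, which have no grid structure, achieve essentially the same saving.

**Example 6.2** Let $k\ge2$, let the $a_i$ be distinct and the $c_i$ positive, and consider

$$h(x)=\sum_{i=1}^kc_i\,\frac{x_1+2a_ix_2}{1-a_ix_1-a_i^2x_2}.$$

The parabola $z_2=z_1^2$ carries $h$. On $S=H\cap\{x_2>0\}$, the polynomial $R(t)=1-x_1t-x_2t^2$ has two real roots $t_-(x)<t_+(x)$. They enclose all the $a_i$ and are pseudolinear functions of $x$. Since

$$-\frac{R'(a_i)}{R(a_i)}=\frac1{t_--a_i}+\frac1{t_+-a_i},$$

we have $h=\varphi(t_-)+\varphi(t_+)$ with $\varphi(t)=\sum_ic_i/(t-a_i)$. As $\varphi'<0$, both summands are pseudolinear. By Remark 3.1, $\rho(h,S)=2$ for every $k\ge2$.

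**Example 6.3** Consider

$$h(x)=\sum_{i=1}^k\frac{x_2}{1-ix_1}.$$

The points $p_i=(i,0)$ lie on the line $L=\{z_2=0\}$, and the $v_i$ are transversal to it. If a curve carries $h$, every $p_i$ must lie on a component other than $L$. These components meet $L$ in at least $k$ points, so their total degree is at least $k$. By Theorem 3.2, $\rho(h,S)=k$ on every nonempty open convex set $S\subseteq H$.

## References

[1] Blaschke W., and Bol G., *Geometrie der Gewebe*, Springer, Berlin, 1938.

[2] Cambini A., and Martein L., *On the maximal domains of pseudoconvexity of some classes of generalized fractional functions*, Department of Statistics and Applied Mathematics, University of Pisa.

[3] Cambini A., Martein L., and Schaible S., *On the pseudoconvexity of the sum of two linear fractional functions*, in Generalized Convexity, Generalized Monotonicity and Applications, Springer, 161-172, 2005.

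[4] Cambini A., Martein L., and Schaible S., *Pseudoconvexity, pseudomonotonicity and the generalized Charnes-Cooper transformation*, Pacific Journal of Optimization, 1, 265-275, 2005.

[5] Chew K. L., and Choo E. U., *Pseudolinearity and efficiency*, Mathematical Programming, 28, 226-239, 1984.

[6] Ciliberto C., and Miranda R., *Interpolation on curvilinear schemes*, Journal of Algebra, 203, 677-678, 1998.

[7] Falk J. E., and Palocsay S. W., *Image space analysis of generalized fractional programs*, Journal of Global Optimization, 4, 63-88, 1994.

[8] Forster O., *Lectures on Riemann Surfaces*, Springer, New York, 1981.

[9] Frenk J., and Schaible S., *Fractional programming*, in Handbook of Generalized Convexity and Generalized Monotonicity, Springer, 335-386, 2005.

[10] Griffiths P. A., *Variations on a theorem of Abel*, Inventiones Mathematicae, 35, 321-390, 1976.

[11] Henkin G., and Passare M., *Abelian differentials on singular varieties and variations on a theorem of Lie-Griffiths*, Inventiones Mathematicae, 135, 297-328, 1999.

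[12] Iarrobino A., and Kanev V., *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Mathematics 1721, Springer, 1999.

[13] Kisunko V., *The converse of Abel's theorem*, preliminary report, American Mathematical Society meeting abstract 1054-14-22.

[14] Lackner M.-L., and Panholzer A., *Parking functions for mappings*, Journal of Combinatorial Theory, Series A, 142, 1-28, 2016.

[15] Pereira J. V., and Pirio L., *An Invitation to Web Geometry*, Springer, 2015.

[16] Weimann M., *Trace et calcul résiduel: une nouvelle version du théorème d'Abel inverse, formes abéliennes*, Annales de la Faculté des Sciences de Toulouse, 16, 2007.
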